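\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Tight Unique Games Hardness for Nearly Perfect\\ and Nearly Random Dissimilarity Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissimilarity Hierarchical Clustering asks for a binary tree that maximizes Dasgupta's cost function on a weighted graph. Its normalized optimum lies between $\tfrac23$ and $1$, and Chatziafratis, Gupta and Lee showed that it is Unique-Games-hard to approximate within $0.9967$. Assuming the Unique Games Conjecture, we determine how large the hardness gap can be at both ends of this range. If the optimum is at least $1-\eps$ for a small constant $\eps$, the best value that can be guaranteed efficiently is $1-(c^*\pm o(1))\sqrt\eps$, where $c^*\approx0.5077$ is an explicit constant. On regular graphs the correct constant is instead $\sqrt2/\pi\approx0.4502$. If the optimum exceeds the value of a random tree by a small constant $\eps$, the best excess that can be guaranteed is $\Theta(\eps/\log(1/\eps))$. The matching algorithms are randomized and unconditional.
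\end{abstract}

\section{Introduction}

A hierarchical clustering describes a data set at every resolution by splitting it repeatedly until only single items remain. Since Dasgupta~\cite{Das16} attached an objective function to the resulting tree, it has been possible to ask how good a hierarchy an efficient algorithm can find. We study this question when the input records how \emph{dissimilar} the items are.

The input is a graph on a set $V$ of $n$ vertices, with nonnegative edge weights that sum to $1$. A solution is a rooted binary tree $T$ with leaf set $V$. We identify each node with its \emph{cluster}, the set of leaves below it, and write $T_{i,j}$ for the smallest cluster containing $i$ and $j$. Dissimilarity Hierarchical Clustering (HC), introduced by Cohen-Addad et al.~\cite{CKMM19}, is the problem of maximizing
\begin{equation}\label{eq:obj}
\val(T)=\sum_{\{i,j\}}w_{i,j}\,\frac{|T_{i,j}|}{n}.
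\end{equation}
A random tree is a $\tfrac23$-approximation. Charikar, Chatziafratis and Niazadeh~\cite{CCN19} were the first to do better, and ratios of $0.716$~\cite{RS21} and $0.74$~\cite{NYA21} followed. In the other direction, Chatziafratis, Gupta and Lee~\cite{CGL20} showed that value $0.9189$ is hard to distinguish from value $0.9159$ under the Unique Games Conjecture (UGC)~\cite{Kho02}.\footnote{A proof of the conjecture was recently announced~\cite{OAI26}. Granting it, our $\mathbf{UGC}$-hardness results become $\mathbf{NP}$-hardness results. We do not otherwise use it.}

We ask how far such a gap can be widened, and we answer the question when the optimum is close to $1$ or close to $\tfrac23$. We do not determine the worst-case ratio over all values of the optimum.

\subsection{Nearly Perfect Instances}

Let $\loss(T)=1-\val(T)$, so that the edge $\{i,j\}$ \emph{loses} the fraction of vertices outside $T_{i,j}$. Suppose some tree has loss at most $\eps$. The analogous promise for Max-Cut is well understood. If some cut misses weight $\eps$, then the Goemans--Williamson algorithm~\cite{GW95} misses $(\tfrac2\pi+o(1))\sqrt\eps$, and this is optimal under the UGC~\cite{KKMO07,MOO10}.

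Trees differ from cuts in two ways. A tree can first peel off a few vertices, which takes care of all their edges at little cost. Also, an edge that survives a split pays according to the size of the \emph{other} side, so the two sides are not interchangeable. Our results show that the second feature determines the answer.

\begin{definition}\label{def:const}
Let $g$ be a standard Gaussian, let $\Phi$ be its distribution function, and let $D=1/\sqrt{2\pi}$ be its density at zero. Define
\[
\psi(s)=\E\,(g-s)_+,\qquad \kappa=\max_{s}\ s\,\psi(s)\approx0.1012,\qquad c^*=4D\sqrt\kappa\approx0.5077.
\]
\end{definition}

\noindent We call a graph \emph{regular} if all its vertices have the same weighted degree.

\begin{theorem}\label{th:hard}
For every $\gamma>0$ and every sufficiently small constant $\eps>0$, it is $\mathbf{UGC}$-hard to distinguish weighted graphs with a tree of loss at most $\eps$ from those in which every tree has loss at least $(c^*-\gamma)\sqrt\eps$. On regular graphs the same holds with $\sqrt2/\pi$ in place of $c^*$.
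\end{theorem}

\begin{theorem}\label{th:alg}
For every $\gamma>0$ and every sufficiently small constant $\eps>0$, there is a randomized algorithm with running time $n^{\mathrm{poly}(1/\eps)}$ that, given a weighted graph with a tree of loss at most $\eps$, outputs a tree of expected loss at most $(c^*+\gamma)\sqrt\eps$. On regular graphs the same holds with $\sqrt2/\pi$ in place of $c^*$.
\end{theorem}

The reduction of~\cite{CGL20} uses the hard instances of Max-Cut, where the endpoints of a random edge are uniformly distributed. By Theorem~\ref{th:alg}, regular instances cannot give the right constant. We start instead from the independent set instances of Austrin, Khot and Safra~\cite{AKS11}, and add isolated vertices until the hidden independent set holds about $27\%$ of the graph. The intended tree splits off this set, so the surviving edges lie on the large side, where they are cheap. To separate them at the next level we need a second independent set. We obtain it by the idea of~\cite{CGL20} of shifting the solution of a linear system.

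Our algorithm alternates between peeling and cutting, two steps that were combined in~\cite{CCN19}. It uses the bias-preserving rounding of Raghavendra and Tan~\cite{RT12}, and for very unbalanced splits a rounding with amplified biases in the spirit of~\cite{CMM09}. Deleting the vertices near a rounding threshold is a standard device for vertex separators. The new part is a choice of degree-dependent thresholds that pays for peeled vertices and for surviving edges out of a single budget, with no loss in the constant.

\subsection{Nearly Random Instances}

On the uniformly weighted clique, every binary tree has value $\frac{2(n+1)}{3n}$~\cite{Das16}. Hence on any graph this is the expected value of a \emph{random tree}, meaning any fixed tree with its leaves permuted uniformly. We call $\adv(T)=\val(T)-\frac{2(n+1)}{3n}$ the \emph{advantage} of $T$. We show that the best advantage is within a constant factor of a cut parameter. The results of Charikar and Wirth~\cite{CW04} and of Khot and O'Donnell~\cite{KO09} on Max-Cut-Gain then carry over to trees.

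\begin{theorem}\label{th:adv}
If some tree has advantage at least $\eps>0$, then a tree of expected advantage $\Omega(\eps/\log(1/\eps))$ can be found in randomized polynomial time. For every sufficiently small constant $\eps$, it is $\mathbf{UGC}$-hard to distinguish such weighted graphs from those in which every tree has advantage $O(\eps/\log(1/\eps))$.
\end{theorem}

\paragraph{Notation:} The \emph{mass} of $A\subseteq V$ is $m(A)=|A|/n$. We write $w(A)$ for the weight of the edges inside $A$, $w(A,B)$ for the weight between disjoint sets $A$ and $B$, and $d_i$ for the weighted degree of $i$. The function $\psi$ is convex and decreasing, and
\[
\psi'(s)=-\Phi(-s),\qquad \psi(-s)=s+\psi(s),\qquad \psi(0)=D .
\]

\section{Inapproximability for Nearly Perfect Instances}

In this section $k$ is a large constant, $\eta=1/(2k+1)$, and $o(1)$ refers to $k\to\infty$. We prove the following statement and then choose $a$.

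\begin{theorem}\label{th:main}
Fix $a\in(\tfrac14,\tfrac12]$ and let $I(a)=\min_s\,(as+\psi(s))$. It is $\mathbf{UGC}$-hard to distinguish between the following two kinds of weighted graphs, which are regular if $a=\tfrac12$:
\begin{itemize}
\item YES case: Some tree has loss at most $a\eta+5\eta^2$.
\item NO case: Every tree has loss at least $(2D\,I(a)-o(1))\sqrt\eta$.
\end{itemize}
\end{theorem}

\paragraph{Linear Systems:} An instance of Max-2Lin($q$) is a set of equations $u'-u=c$ over $\Z_q$, each on two distinct variables from a set $U$. Under the UGC, for every $\zeta>0$ there is a $q$ for which it is $\mathbf{NP}$-hard to tell whether a $1-\zeta$ fraction of the equations can be satisfied or at most a $\zeta$ fraction can~\cite{KKMO07}. As in~\cite{CGL20}, we may take all variables to occur equally often.

\paragraph{The Test Distribution:} Let $\Omega$ consist of $k$ \emph{marked} and $k+1$ \emph{unmarked} symbols. We define a distribution $\nu$ on $\Omega^2$. With probability $\eta$ both symbols are unmarked. Otherwise exactly one is marked, and each is equally likely to be the marked one. Given these types, the symbols are uniform and independent.

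The distribution $\nu$ is symmetric with uniform marginals. Its Markov operator has rank two and trace $1/(k+1)$, so its nonzero eigenvalues are $1$ and $\rho=-k/(k+1)$. For standard Gaussians $g,g'$ with correlation $\rho$, let
\[
\Gamma(\beta)=\Pr\big[g\le\Phi^{-1}(\beta)\ \text{ and }\ g'\le\Phi^{-1}(\beta)\big].
\]
This function is convex, because its derivative $2\Phi\big(\Phi^{-1}(\beta)\sqrt{(1-\rho)/(1+\rho)}\big)$ is increasing.

We use the following case of a theorem of Dinur, Mossel and Regev~\cite[Theorem 3.1]{DMR09}. There are $\tau>0$ and $d$, depending only on $k$, such that for every $q$ and every $F:\Omega^{q}\to[0,1]$ whose degree-$d$ influences are all below $\tau$,
\begin{equation}\label{eq:dmr}
\E_{(f,f')\sim\nu^{\otimes q}}\big[F(f)F(f')\big]\ \ge\ \Gamma(\E F)-\eta .
\end{equation}
Recall that degree-$d$ influences are convex in $F$. For a $[0,1]$-valued function, each is at most $1$ and their sum is at most $d$.

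\begin{lemma}\label{lem:graph}
It is $\mathbf{UGC}$-hard to distinguish between the following two cases for a regular weighted graph $H$ on at least $1/\eta$ vertices:
\begin{itemize}
\item YES case: There are sets $S_0,S_1\subseteq V_H$, each with at most half of the vertices, such that
\[
w(S_0),\,w(S_1)\le\eta^2,\qquad w(V_H\setminus S_0)\le\eta+\eta^2,\qquad w\big(V_H\setminus(S_0\cup S_1)\big)\le2\eta^2 .
\]
\item NO case: Every set $A$ containing a $\beta$ fraction of the vertices has $w(A)\ge\Gamma(\beta)-3\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from Max-2Lin($q$) with $\zeta<\min\{\eta^2/2,\ \eta\tau^2/(16d)\}$, and let $V_H=U\times\Omega^{\Z_q}\times\Omega$. The last coordinate serves only to avoid loops. For $f\in\Omega^{\Z_q}$, define the shift $f^c$ by $(f^c)_r=f_{r-c}$. The weight of an edge is its probability under the following experiment.
\begin{itemize}
\item Choose $u\in U$ uniformly, and two independent random equations $u'-u=c$ and $u''-u=c'$ containing it. Draw $(f,f')\sim\nu^{\otimes\Z_q}$, and a uniform pair of distinct symbols $s,s'\in\Omega$. Join $(u',f^{c},s)$ to $(u'',(f')^{c'},s')$.
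\end{itemize}
Both endpoints are uniform, so $H$ is regular.

\textbf{YES case:} Let $\lambda:U\to\Z_q$ satisfy a $1-\zeta$ fraction of the equations. For $b\in\{0,1\}$, let $S_b$ consist of the vertices $(u,f,s)$ for which $f_{\lambda(u)+b}$ is marked. With probability at least $1-\eta^2$, both sampled equations are satisfied. In that case the membership of the endpoints in $S_b$ is decided by the pair $(f_{\lambda(u)+b},f'_{\lambda(u)+b})$. This pair never has two marked symbols. It has none with probability $\eta$, independently for the two values of $b$. The four bounds follow.

\textbf{NO case:} Let $A_u(f)$ be the fraction of symbols $s$ with $(u,f,s)\in A$. Let $F_u(f)$ be the average of $A_{u'}(f^c)$ over the equations $u'-u=c$ containing $u$. Then $\E_u\E F_u=\beta$. Making $s$ and $s'$ independent changes the experiment by $\eta$ in total variation, so
\[
w(A)\ge\E_u\,\E_{f,f'}\big[F_u(f)F_u(f')\big]-\eta .
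\]

Call $u$ \emph{exceptional} if some coordinate $r_u$ has degree-$d$ influence at least $\tau$ on $F_u$. Give each variable $u'$ the list of the at most $2d/\tau$ coordinates with degree-$d$ influence at least $\tau/2$ on $A_{u'}$. If $u$ is exceptional, then by convexity at least a $\tau/2$ fraction of its equations $u'-u=c$ have $r_u+c$ in the list of $u'$. Now let each variable $u$ toss a fair coin and take either $r_u$ or a random element of its list, whenever these exist. If an $\eta$ fraction of the variables were exceptional, this would satisfy at least an $\eta\cdot\frac\tau2\cdot\frac14\cdot\frac{\tau}{2d}>\zeta$ fraction of the equations in expectation, which is impossible.

Hence~\eqref{eq:dmr} applies to all but an $\eta$ fraction of the functions $F_u$. By convexity of $\Gamma$, we get $w(A)\ge\E_u\Gamma(\E F_u)-3\eta\ge\Gamma(\beta)-3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
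Add isolated vertices to $H$ so that $2a-\eta\le m(V_H)\le2a$. If $a=\tfrac12$, add none. For large $k$ we have $m(V_H)\ge\tfrac12$.

\textbf{YES case:} Split $S_0$ from all other vertices, then split $S_1\setminus S_0$ from what is left, and continue arbitrarily. Edges cut by the first split lose nothing. Edges cut by the second have weight at most $\eta+\eta^2$, and each loses $m(S_0)\le a$. All other edges have total weight at most $4\eta^2$. So the loss is at most $a\eta+5\eta^2$.

\textbf{NO case:} Let $\sigma=\sqrt{(1+\rho)/2}=(1+o(1))\sqrt\eta$. Since $2D\,I(a)\le2D^2<1$, it suffices to consider a tree $T$ with $\loss(T)\le\sigma$. For a cluster $A$, let $\beta_A$ be the fraction of $V_H$ that it contains.

We first show that $T$ nearly bisects $H$. Regularity of $H$ gives $w(A)\ge2\beta_A-1$, and each edge inside $A$ loses at least $1-m(A)\ge(1-\beta_A)/2$. So $(2\beta_A-1)(1-\beta_A)\le2\sigma$, which forces
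\[
\beta_A\le\tfrac12+4\sigma\qquad\text{or}\qquad\beta_A\ge1-4\sigma .
\]
Let $C$ be a minimal cluster with $\beta_C\ge\tfrac34$, and let $A$ and $B$ be its children. Then $\beta_C\ge1-4\sigma$, and $\beta_A,\beta_B$ are within $8\sigma$ of $\tfrac12$. Write
\[
\beta_A=\tfrac12-D\sigma x,\qquad\beta_B=\tfrac12-D\sigma y,
\]
naming the children so that $x\ge y$. The numbers $x,y$ are bounded, and $x+y\ge0$. Counting only the edges inside $C$ gives
\begin{equation}\label{eq:three}
\loss(T)\ \ge\ w(C)\big(1-m(C)\big)+w(A)\,m(B)+w(B)\,m(A).
\end{equation}

We now estimate these terms. We have $w(C)\ge1-8\sigma$ and $1-m(C)\ge(2a-\eta)D\sigma(x+y)$. The first term of~\eqref{eq:three} is at most $\sigma$, so $m(A)+m(B)=1-o(1)$. Also, $m(A)\ge m(V_H)\beta_A\ge a-o(1)$.

To estimate $\Gamma$, write the correlated Gaussians as $\sigma g_1\pm\sqrt{1-\sigma^2}\,g_2$ with $g_1,g_2$ independent. Since $\Phi^{-1}(\beta_A)=-\sigma x+o(\sigma)$, uniformly for bounded $x$ we have
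\[
\Gamma(\beta_A)=\Pr\Big[\sqrt{1-\sigma^2}\,|g_2|\le\Phi^{-1}(\beta_A)-\sigma g_1\Big]=2D\sigma\,\psi(x)+o(\sigma).
\]
The same holds for $B$ and $y$. The error $3\eta$ in Lemma~\ref{lem:graph} is $o(\sigma)$, and $\psi(x)\le\psi(y)$. So~\eqref{eq:three} gives
\begin{align*}
\frac{\loss(T)}{2D\sigma}&\ge a(x+y)+(1-a)\psi(x)+a\psi(y)-o(1)\\
&=ax+(1-a)\psi(x)+a\psi(-y)-o(1)\\
&\ge ax+\psi(x)-o(1)\ \ge\ I(a)-o(1),
\end{align*}
where the last line uses $-y\le x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take the smallest $k$ with $a\eta+5\eta^2\le\eps$. Then $\eta=(1-o(1))\eps/a$, so Theorem~\ref{th:main} gives the constant $2D\,I(a)/\sqrt a$. For $a=\tfrac12$ we have $I(a)=\psi(0)=D$, and the constant is $\sqrt2/\pi$.

For general graphs, let $s^*\approx0.612$ maximize $s\psi(s)$, and take $a=\Phi(-s^*)\approx0.270$. Stationarity gives $\psi(s^*)=as^*$, so $\kappa=a(s^*)^2$. The convex function $as+\psi(s)$ is minimized at $s^*$. Hence $I(a)=2as^*=2\sqrt{\kappa a}$, and the constant is $4D\sqrt\kappa=c^*$.
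\end{proof}

\section{A Matching Algorithm for Nearly Perfect Instances}

In this section asymptotic notation refers to $\eps\to0$ and is uniform over graphs, vertices and edges. The basic step of the algorithm chooses a partition $(P,S,R)$ of $V$, peels off the vertices of $P$ one at a time, and then splits $S$ from $R$. The loss incurred up to that point is at most
\[
\cost(P,S,R)=m(P)+w(S)\big(1-m(S)\big)+w(R)\,m(S),
\]
and the edges still to be separated have weight $w(S)+w(R)$.

\begin{lemma}\label{lem:step}
For every $\gamma>0$ there is an $\eps_0>0$ such that the following holds for $\eps\le\eps_0$. Suppose that some tree has loss at most $\eps$ and that $d_i\le\eps^{-2/3}/n$ for all $i$. Then in time $n^{\mathrm{poly}(1/\eps)}$ we can sample a partition with
\[
\E\,\cost(P,S,R)\le(c^*+\gamma)\sqrt\eps\qquad\text{and}\qquad\E\big[w(S)+w(R)\big]\le\gamma^2 .
\]
On regular graphs, $c^*$ can be replaced by $\sqrt2/\pi$.
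\end{lemma}

\noindent To prove the lemma, we extract a partition from the good tree, write a relaxation for it, and round the relaxation in one of two ways. Let $\eps_1=\eps/(1-2\eps^{1/12})=(1+o(1))\eps$.

\begin{lemma}\label{lem:structure}
Under the hypotheses of Lemma~\ref{lem:step}, there are a partition $(P^*,S^*,R^*)$ and a multiple $\alpha\in(\eps^{3/4},1]$ of $1/n$ such that
\begin{equation}\label{eq:integral}
m(P^*)+m(S^*)\le\alpha,\qquad m(P^*)+\alpha\big(w(S^*)+w(R^*)\big)\le\eps_1,\qquad w(S^*)\le2\eps .
\end{equation}
If the graph is regular, then $\alpha\ge\tfrac12-\eps^{1/4}$.
\end{lemma}

\begin{proof}
In a tree of loss at most $\eps$, let $C$ be a minimal cluster with $m(C)\ge1-\eps^{3/4}$. Let $S^*$ and $R^*$ be its children, with $m(S^*)\le m(R^*)$. Put $P^*=V\setminus C$ and $\alpha=1-m(R^*)$. By minimality, $\alpha>\eps^{3/4}$.

Edges inside $R^*$ lose at least $\alpha$, and edges inside $S^*$ lose at least $\max\{\alpha,\tfrac12\}$. Thus $w(S^*)\le2\eps$ and
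\[
m(P^*)\,w(S^*,R^*)+\alpha\big(w(S^*)+w(R^*)\big)\le\eps .
\]
In particular, $w(S^*)+w(R^*)\le\eps^{1/4}$. The edges touching $P^*$ weigh at most $\eps^{3/4}\cdot\eps^{-2/3}=\eps^{1/12}$. So $w(S^*,R^*)\ge1-2\eps^{1/12}$, which proves~\eqref{eq:integral}. In a regular graph $w(R^*)\ge1-2\alpha$, which gives the last claim.
\end{proof}

\paragraph{The Relaxation:} Encode membership in $S^*,P^*,R^*$ by $X_i=1,0,-1$ respectively. Take $O(\eps^{-8})$ levels of the Lasserre hierarchy for these variables. Impose~\eqref{eq:integral} conditionally on every partial assignment allowed at this level, so that it survives conditioning. We use the largest multiple $\alpha\le1$ of $1/n$ for which the relaxation is feasible. This value obeys the lower bounds of Lemma~\ref{lem:structure}. As usual, we ignore the negligible numerical error in solving the program.

The global correlation lemma~\cite{BRS11,RT12} states that, over a fixed alphabet, conditioning on suitable values of $O(\zeta^{-2})$ variables makes the average absolute covariance at most $\zeta$. These values can be found by enumeration. We apply the lemma with $\zeta=\eps^4$ and obtain consistent distributions for all pairs $(X_i,X_j)$, with a positive semidefinite covariance matrix. For a vertex $i$ and an edge $e=\{i,j\}$, put
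\[
\mu_i=\E X_i,\quad x_i=\Pr[X_i=0],\quad y_e^{\pm}=\Pr[X_i=X_j=\pm1],\quad y_e=y_e^++y_e^-,\quad\theta_e=\E(X_i+X_j)^2 .
\]
These quantities satisfy
\begin{gather}
\frac1n\sum_i\frac{1+\mu_i}2\le\alpha,\qquad\frac1n\sum_ix_i+\alpha\sum_ew_ey_e\le\eps_1,\qquad\sum_ew_ey_e^+\le2\eps,\label{eq:sdp}\\
\frac1{n^2}\sum_{i,j}|\Cov(X_i,X_j)|\le\eps^4 .\label{eq:cov}
\end{gather}
Moreover $\Var X_i=1-\mu_i^2-x_i$, and since $X_i+X_j$ is an integer,
\begin{equation}\label{eq:theta}
|\mu_i+\mu_j|\le\E|X_i+X_j|\le\theta_e\le x_i+x_j+4y_e .
\end{equation}
Both roundings use a centered Gaussian vector $(G_i)_{i\in V}$ with the same covariance matrix as $(X_i)$.

\begin{lemma}\label{lem:large}
Fix $\delta\in(0,1)$. If $\alpha\ge\eps^{1/10}$, we can sample a partition with $\E\,\cost\le(1+3\delta+o(1))\,c^*\sqrt\eps$ and $\E[w(S)+w(R)]=o(1)$. On regular graphs, $c^*$ can be replaced by $\sqrt2/\pi$.
\end{lemma}

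\begin{proof}
Hidden constants may depend on $\delta$. For $0\le\mu\le1$, let
\[
h_0(\mu)=\sqrt{1-\mu^2}\ \Phi^{-1}\Big(\frac{1+\mu}2\Big),\qquad h(\mu)=\max\{h_0(\mu),\delta\mu\},
\]
where $h_0(1)=0$ by continuity. Extend $h$ to an odd function on $[-1,1]$. It equals $\delta\mu$ near $\pm1$, so it is Lipschitz.

\textbf{The rounding:} Set
\[
Z_i=h(\mu_i)+G_i,\qquad t=\frac{\sqrt{\kappa\eps}}{\alpha},\qquad\xi=\eps^{1/7},\qquad b_i=\max\Big\{1,\frac{\alpha nd_i}4\Big\}.
\]
Note that $2t\le\xi$. Each vertex gets a lower threshold $t_i^-$ and an upper threshold $t_i^+$:
\begin{itemize}
\item If $b_i=1$, the vertex is \emph{light}, and $t_i^-=t_i^+=t$.
\item If $b_i>1$, the vertex is \emph{heavy}, and $t_i^\pm=-t\pm\min\{2b_it,\xi\}$.
\end{itemize}
In both cases $t_i^-\le t\le t_i^+$. Vertices with $x_i>\eps^{1/3}$ go directly to $P$. By~\eqref{eq:sdp}, their mass is $o(\sqrt\eps)$. All other vertices are \emph{active}. An active vertex goes to $S$ if $Z_i>t_i^+$, to $R$ if $Z_i\le t_i^-$, and to $P$ otherwise.

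\textbf{A density bound:} Let $|\mu|<1$ and $z=\Phi^{-1}((1+|\mu|)/2)$. The square $[-z,z]^2$ has Gaussian measure $\mu^2$ and lies in the disc of radius $\sqrt2z$, so $\mu^2\le1-e^{-z^2}$. Hence the density of $N(h(\mu),1-\mu^2)$ at zero is at most $De^{-z^2/2}/\sqrt{1-\mu^2}\le D$.

The density at zero, taken to be $0$ when the variance vanishes, is a continuous function of the mean and variance away from $(0,0)$. The compact curve $\{(h(\mu),1-\mu^2):|\mu|\le1\}$ avoids that point. So, uniformly in $\mu$,
\begin{equation}\label{eq:density}
N\big(h(\mu)+o(1),\ 1-\mu^2+o(1)\big)\ \text{ has density at most }D+o(1)\text{ on }[-3\xi,3\xi].
\end{equation}
This applies to $Z_i$ for every active $i$.

\textbf{The mass of $P$:} By~\eqref{eq:density}, an active heavy vertex joins $P$ with probability at most $(D+o(1))\,4b_it=(D+o(1))\,\alpha t\,nd_i$. Let $\omega$ be the weight of the edges with two light endpoints. The heavy vertices have total degree at most $2(1-\omega)$, so
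\begin{equation}\label{eq:P}
\E\,m(P)\le2D(1-\omega)\sqrt{\kappa\eps}+o(\sqrt\eps).
\end{equation}

\textbf{The mass of $S$:} A vertex joins $S$ only if it is active and $Z_i>0$. If $\mu_i\le0$, this has probability at most $(1+\mu_i)/2$, because $h(\mu_i)\le-h_0(-\mu_i)$ and $\Var Z_i\le1-\mu_i^2$.

If $\mu_i>0$, the probability is at most $\Phi\big(h(\mu_i)/\sqrt{1-\mu_i^2}\big)+o(1)$, by the same compactness argument. The main term equals $(1+\mu_i)/2$ unless $h_0(\mu_i)<\delta\mu_i$. Since $\Phi^{-1}((1+\mu_i)/2)\ge\mu_i$, that exception forces $1-\mu_i^2<\delta^2$, and then $1\le(1+\mu_i)/2+\delta$.

In all cases $\Pr[i\in S]\le(1+2\delta+o(1))(1+\mu_i)/2$. By~\eqref{eq:sdp}, the mean $\bar m=\E\,m(S)$ is at most $(1+2\delta+o(1))\alpha$.

Next we bound the variance of $m(S)$. If $i$ is active and $\Var X_i<\eps^2$, then $|h(\mu_i)|\ge\delta/2$. By Chebyshev's inequality, the indicator of $i\in S$ is then constant except with probability $O(\eps^2)$. For two active vertices whose variances are at least $\eps^2$, the covariance of their indicators is bounded by the absolute correlation of $G_i$ and $G_j$, as the Hermite expansion shows. This correlation is at most $|\Cov(X_i,X_j)|/\eps^2$. So~\eqref{eq:cov} gives $\Var m(S)=O(\eps^2)$, and $|m(S)-\bar m|\le\delta\alpha$ except with probability $o(\eps)$. It follows that
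\begin{equation}\label{eq:decouple}
\E\,\cost\le\E\,m(P)+(1-\bar m+\delta\alpha)\,\E\,w(S)+(\bar m+\delta\alpha)\,\E\,w(R)+o(\eps).
\end{equation}

\textbf{The surviving edges:} Edges with $y_e>\eps^{1/3}$ weigh at most $\eps_1/(\alpha\eps^{1/3})=o(\sqrt\eps)$ in total. Consider any other edge $e=\{i,j\}$ with two active endpoints. It has $\theta_e\le6\eps^{1/3}$. Let $Y=Z_i+Z_j$. By~\eqref{eq:theta}, and because $h$ is odd and Lipschitz,
\[
|\E Y|=O(\theta_e),\qquad\theta_e/2\le\Var Y\le\theta_e,\qquad|\Cov(Z_i,Y)|\le2\theta_e .
\]
In particular $\Pr[|Y|\ge\xi]=o(\eps)$. Conditioning on a value of $Y$ in $(-\xi,\xi)$ changes the mean of $Z_i$ by $O(\xi)$ and its variance by $O(\theta_e)$. (If $\theta_e=0$, then $Y=0$ and nothing changes.) So~\eqref{eq:density} also holds for the conditional law of $Z_i$.

Both endpoints are in $S$ exactly when $t_i^+<Z_i<Y-t_j^+$, and both are in $R$ exactly when $Y-t_j^-\le Z_i\le t_i^-$. Therefore
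\begin{equation}\label{eq:edge}
\begin{aligned}
\Pr[e\subseteq S]&\le(D+o(1))\ \E\,(Y-t_i^+-t_j^+)_++o(\eps),\\
\Pr[e\subseteq R]&\le(D+o(1))\ \E\,(t_i^-+t_j^--Y)_++o(\eps).
\end{aligned}
\end{equation}
For $\theta_e>0$ and $s\ge0$ we have $\E(\pm Y-s)_+\le\sqrt{\theta_e}\,\psi(s/\sqrt{\theta_e}-\iota)$, where $\iota=|\E Y|/\sqrt{\theta_e}=o(1)$. The definition of $\kappa$ gives $z\psi(z-\iota)\le\kappa+\iota\psi(-\iota)$ for all $z\ge0$. Hence
\begin{equation}\label{eq:tail}
\E\,(\pm Y)_+\le(D+o(1))\sqrt{\theta_e}\qquad\text{and}\qquad\E\,(\pm Y-s)_+\le(\kappa+o(1))\frac{\theta_e}s\quad\text{for all }s>0 .
\end{equation}
These bounds are trivial if $\theta_e=0$.

Assume $b_i\ge b_j$, and let $q_e=\theta_e/(2b_it)$. There are two cases:
\begin{itemize}
\item $i$ is heavy. Then $t_i^++t_j^+\ge s$ and $t_i^-+t_j^-\le-s$ for $s=\min\{2b_it,\xi\}$. If $s=\xi$, both events in~\eqref{eq:edge} require $|Y|\ge\xi$ and have probability $o(\eps)$. Otherwise both expectations in~\eqref{eq:edge} are at most $(\kappa+o(1))q_e$.
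\item Both endpoints are light. The first expectation is again at most $(\kappa+o(1))q_e$. The second equals $2t-\E Y+\E(Y-2t)_+$. This is at most $2t+(\kappa+o(1))q_e$, since $|\E Y|=O(tq_e)$.
\end{itemize}
By~\eqref{eq:theta}, we have $2tq_e\le4y_e+x_i/b_i+x_j/b_j$. Since $d_i/b_i\le4/(\alpha n)$ for every $i$, summing over the edges and using~\eqref{eq:sdp} gives
\begin{equation}\label{eq:budget}
\sum_{e=\{i,j\}}w_e\,\frac{\theta_e}{\max\{b_i,b_j\}}\le\frac{4\eps_1}{\alpha}.
\end{equation}
So $\kappa\sum_ew_eq_e\le(2+o(1))\sqrt{\kappa\eps}$, and we conclude that
\[
\E\,w(S)\le(2D+o(1))\sqrt{\kappa\eps},\qquad\E\,w(R)\le(2D+o(1))\big(\sqrt{\kappa\eps}+\omega t\big).
\]
Both bounds are $o(1)$. We substitute them and~\eqref{eq:P} into~\eqref{eq:decouple}, and use $\alpha t=\sqrt{\kappa\eps}$:
\[
\E\,\cost\le2D\sqrt{\kappa\eps}\,\Big[(1-\omega)+(1+2\delta)+(1+3\delta)\omega+o(1)\Big]\le(1+3\delta+o(1))\,c^*\sqrt\eps .
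\]

\textbf{Regular graphs:} Here every vertex is light and $\alpha\ge\tfrac12-o(1)$. Use the same rounding with $t=0$. Then $m(P)=o(\sqrt\eps)$, and~\eqref{eq:decouple}--\eqref{eq:budget} remain valid. Both probabilities in~\eqref{eq:edge} are at most $(D^2+o(1))\sqrt{\theta_e}+o(\eps)$. By~\eqref{eq:budget} and Cauchy--Schwarz, $\sum_ew_e\sqrt{\theta_e}\le\sqrt{(8+o(1))\eps}$. Since $D^2\sqrt8=\sqrt2/\pi$, the claim follows from~\eqref{eq:decouple}.
\end{proof}

When $\alpha$ is very small, we can afford to lose a constant factor in the mass of $S$. This allows us to amplify the biases.

\begin{lemma}\label{lem:small}
If $\eps^{3/4}<\alpha<\eps^{1/10}$, we can sample a partition with $\E\,\cost=o(\sqrt\eps)$ and $\E[w(S)+w(R)]=o(1)$.
\end{lemma}

\begin{proof}
Let $\ell=\ln(1/\eps)$ and $L=\sqrt{\alpha/\eps}\ge\eps^{-1/8}$, and set
\[
Z_i=L\mu_i+G_i,\qquad t=\ell^2/L,\qquad r_i=Lx_i+\ell\sqrt{x_i}.
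\]
Vertices with $x_i>1/(8L)$ go directly to $P$. Their mass is $O(L\eps)=O(\sqrt{\alpha\eps})$. The others are \emph{active} and have $r_i\le\tfrac14$. An active vertex goes to $S$ if $Z_i>t+r_i$, to $R$ if $Z_i\le t-r_i$, and to $P$ otherwise.

Let $i$ be active. If $|\mu_i|\le\tfrac12$, then $\Var Z_i\ge\tfrac12$, so $Z_i$ has density at most $1$. Otherwise $|\E Z_i|>L/2$, so its density on $[-1,1]$ is $o(\eps)$. In either case, an interval with an endpoint in $[-\tfrac12,\tfrac12]$ contains $Z_i$ with probability at most twice its length.

By~\eqref{eq:sdp}, the set $Q=\{i:\mu_i\ge-\tfrac12\}$ has mass at most $4\alpha$. An active vertex outside $Q$ joins $R$ except with probability $o(\eps)$. Hence $\E\,m(S\setminus Q)=o(\eps)$, and by Cauchy--Schwarz,
\[
\E\,m(P)\le O(\sqrt{\alpha\eps})+\frac4n\sum_{i\in Q}r_i=O(\ell\sqrt{\alpha\eps}).
\]

Now let $e=\{i,j\}$ have two active endpoints. We have $|\mu_i+\mu_j-2y_e^++2y_e^-|\le x_i+x_j$. Except with probability $o(\eps)$, we also have
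\[
|G_i+G_j|\le\ell\sqrt{\theta_e}\le\ell\Big(\sqrt{x_i}+\sqrt{x_j}+2\sqrt{y_e^+}+2\sqrt{y_e^-}\Big).
\]
Using $2\ell\sqrt y\le2Ly+t/2$, we then get
\[
-r_i-r_j-4Ly_e^--t\ \le\ Z_i+Z_j\ \le\ r_i+r_j+4Ly_e^++t .
\]
So $e\subseteq S$ confines $Z_i$ to an interval of length $4Ly_e^+$ that starts at $t+r_i$. Likewise, $e\subseteq R$ confines it to an interval of length $3t+4Ly_e^-$ that ends at $t-r_i$. By~\eqref{eq:sdp},
\[
\E\,w(S)=O(L\eps)=O(\sqrt{\alpha\eps}),\qquad\E\,w(R)=O(t+L\eps/\alpha)=O\big(\ell^2\sqrt{\eps/\alpha}\big),
\]
and both are $o(1)$. Finally,
\[
\E\,\cost\le\E\,m(P)+\E\,w(S)+4\alpha\,\E\,w(R)+o(\eps)=O(\ell^2\sqrt{\alpha\eps})=o(\sqrt\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Solve the relaxation. According to the value of $\alpha$, apply Lemma~\ref{lem:large} with $\delta=\min\{\gamma,1\}/6$, or apply Lemma~\ref{lem:small}.
\end{proof}

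\paragraph{Building the Tree:} A \emph{partial tree} is a binary hierarchy on $V$ whose leaves may contain several vertices. As before, an edge loses the mass outside the smallest cluster containing it. An edge is \emph{open} if it lies inside a leaf.

To \emph{refine} $T$ by another partial tree $T'$, we replace every leaf $A$ of $T$ by the restriction of $T'$ to $A$, dropping empty and repeated clusters. Edges that are not open in $T$ keep their loss. An open edge stays open only if it is open in $T'$. Its loss grows by at most its loss in $T'$, because $1-m(A\cap B)\le(1-m(A))+(1-m(B))$.

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Let $\gamma\le\tfrac12$, take $\eps_0$ from Lemma~\ref{lem:step}, and let $\eps<\eps_0$. Start with the partial tree whose only cluster is $V$. Let $W$ denote the current weight of the open edges. Repeatedly apply the first of these rules that is applicable:
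\begin{itemize}
\item \emph{Stop.} If $W\le\eps/\eps_0$, or if $J=\lceil\log_2(1/\eps)\rceil$ splits have been made, complete the tree arbitrarily and output it.
\item \emph{Peel.} If the open edges at some vertex $i$ weigh more than $(W/\eps)^{2/3}\,W/n$, refine by the tree that separates $\{i\}$ from $V\setminus\{i\}$.
\item \emph{Split.} Apply Lemma~\ref{lem:step} to the open edges, with weights divided by $W$ and with parameter $\eps/W$. Refine by the tree that peels off $P$ and then splits $S$ from $R$.
\end{itemize}
The lemma applies in the third rule. The original good tree has loss at most $\eps/W\in[\eps,\eps_0)$ for the rescaled weights, and the degree bound holds because the second rule does not apply. There are at most $n$ peels and $J$ splits, so the running time is as claimed.

A peel that reduces $W$ to $W'$ adds loss at most
\[
\frac Wn\le(W-W')\Big(\frac\eps W\Big)^{2/3}\le\int_{W'}^W\Big(\frac\eps z\Big)^{2/3}dz .
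\]
So all peels together add at most $3\eps^{2/3}$.

Let $W_j$ be the open weight just before the $j$th split, or $0$ if there is no such split. Then $\E W_j\le\gamma^{2(j-1)}$. The $j$th split adds expected loss at most $(c^*+\gamma)\,\E\sqrt{\eps W_j}\le(c^*+\gamma)\gamma^{j-1}\sqrt\eps$. The final completion adds at most the remaining open weight, whose expectation is at most $\eps/\eps_0+\gamma^{2J}=O(\eps)$.

The total expected loss is therefore at most $\frac{c^*+\gamma}{1-\gamma}\sqrt\eps+o(\sqrt\eps)$. On a regular graph the first step is a split, so the total is at most $(\sqrt2/\pi+O(\gamma))\sqrt\eps$. Rescaling $\gamma$ proves both claims.
\end{proof}

\section{Tight Bounds for Nearly Random Instances}

Let $\bar w$ give weight $1/\binom n2$ to every pair of vertices. Then $\adv(T)=\sum_{\{i,j\}}(w_{i,j}-\bar w_{i,j})|T_{i,j}|/n$. Define the \emph{discrepancy} of a cut by $\disc(S)=w(S,V\setminus S)-\bar w(S,V\setminus S)$.

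\begin{lemma}\label{lem:disc}
Every tree $T$ has $\adv(T)\le2\max_S\disc(S)$. Conversely, given any $S$, we can sample in polynomial time a tree of expected advantage at least $\max\{\disc(S),0\}/3$.
\end{lemma}

\begin{proof}
Choose $t$ uniformly from $\{1,\dots,n\}$, and put distinct vertices $i,j$ in the same class if $|T_{i,j}|<t$. Form $S$ by including each class independently with probability $\tfrac12$. A pair is cut with probability $|T_{i,j}|/(2n)$, so $\E\disc(S)=\adv(T)/2$.

For the converse, output a random tree if $\disc(S)\le0$. Otherwise let $R=V\setminus S$, $s=|S|$ and $r=|R|$, and assume by symmetry that $1\le s\le r$. Consider two random constructions. The first splits $S$ from $R$ and uses random trees on both sides. The second peels off $S$ in random order and uses a random tree on $R$. The expected values of $|T_{i,j}|$ are as follows.
\[
\begin{array}{l|ccc}
&i,j\in S&i,j\in R&i\in S,\ j\in R\\\hline
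\text{split}&2(s+1)/3&2(r+1)/3&n\\
\text{peel}&n+1-(s+1)/3&2(r+1)/3&n+1-(s+1)/2
\end{array}
\]
The first column is at most the second in the first row, and at least the second in the other row. So some mixture of the two constructions gives every uncut pair the same expectation $2(r+1)/3$. In both rows the last column exceeds this number by at least $n/3$. Since the entries of $w-\bar w$ sum to zero, the mixture has expected advantage at least $\disc(S)/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adv}]
If $z\in\{\pm1\}^V$ encodes $S$, then $2\disc(S)=\sum_{\{i,j\}}(\bar w_{i,j}-w_{i,j})z_iz_j$. The coefficients of this quadratic form have total absolute value at most $2$, and its maximum is at least $\eps$ by Lemma~\ref{lem:disc}. We round as in~\cite{CW04}. The semidefinite relaxation gives correlated standard Gaussians $g_i$ on which the form has expectation at least $\eps$. Truncating them to $[-M,M]$ changes each $\E[g_ig_j]$ by $O(e^{-M^2/4})$. Choose independent signs whose means are the truncated values divided by $M$. For a suitable $M=O(\sqrt{\log(1/\eps)})$, the form has expectation at least $\eps/(2M^2)$ on these signs. Lemma~\ref{lem:disc} turns the resulting cut into the required tree.

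For the hardness, Khot and O'Donnell~\cite{KO09} show that it is $\mathbf{UGC}$-hard to distinguish graphs with a cut of weight $\tfrac12+4\eps$ from graphs in which every cut has weight at most $\tfrac12+\eps'$, where $\eps'=O(\eps/\log(1/\eps))$. With negligible error, we may assume that the weights are proportional to polynomially bounded integers. Replace each vertex by a number of twins proportional to its degree, and spread the weight of each edge evenly over the corresponding pairs. The new graph is regular and has the same maximum cut, and we may take $n$ to be large.

\textbf{YES case:} Some cut has discrepancy at least $4\eps-O(1/n)\ge3\eps$. By Lemma~\ref{lem:disc}, some tree has advantage at least $\eps$.

\textbf{NO case:} Let $S$ have mass $\beta$. Choose independent signs with mean $1-\beta$ on $S$ and mean $-\beta$ elsewhere. By regularity, the cut that they define has expected weight
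\[
\tfrac12+\tfrac14\Big(w(S,V\setminus S)-2\beta(1-\beta)\Big)\ \ge\ \tfrac12+\tfrac14\disc(S).
\]
Hence $\disc(S)\le4\eps'$ for every $S$. By Lemma~\ref{lem:disc}, every tree has advantage at most $8\eps'$.
\end{proof}

\end{document}
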